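# Invariant co-ordinate selection and Fisher's subspace: a proof by reflection

Claude

*Autonomous unpublished manuscript*

**Summary.** Invariant co-ordinate selection examines the eigenvectors of one affine equivariant scatter matrix relative to another. Consider a $p$-variate mixture of elliptical distributions with a common shape matrix, whose centres span an affine subspace of dimension $q$, $0<q<p$. Tyler, Critchley, Dümbgen and Oja showed that some eigenvalue then has multiplicity at least $p-q$. If no multiplicity is larger, the eigenvectors outside one such eigenspace span Fisher's linear discriminant subspace. We give a simpler proof of this theorem under the same assumptions. Subtracting from an eigenvector its mirror image shows that each eigenspace either lies in Fisher's subspace or contains every direction in which the centres coincide. The theorem follows by counting dimensions, with no change of co-ordinates, triangular decomposition or partitioned matrices. The same subtraction treats independent components models with at most one asymmetric component.

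*Keywords*: Affine equivariance; Independent components analysis; Linear discriminant subspace; Mixture models; Multivariate scatter; Reflection

## 1. Introduction

When the group membership of each observation is known, Fisher's linear discriminant subspace is found by comparing the variation between groups with the variation within them. It can often be found without the memberships as well. Art *et al.* (1982) proposed an iterative method for doing so. Caussinus and Ruiz-Gazen (1993, 1995) used a perturbation argument to show that, for location mixtures of normal distributions, the subspace can be obtained by comparing the covariance matrix with a suitably reweighted version of it.

Tyler *et al.* (2009) placed these results within the general method of *invariant co-ordinate selection* (ICS). Their main result, theorem 4 of that paper, allows any two scatter functionals and any finite mixture of elliptical densities with a common shape matrix. It is the basis for using ICS before clustering or outlier detection; see Becquart *et al.* (2025). Their proof brings the mixture to a canonical form, finds the block structure of each scatter matrix in that form and carries the eigenvalues and eigenvectors back. Becquart *et al.* (2025), Section 2.2, recount the same argument, and we know of no simpler published proof.

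In this paper we prove the theorem without finding the structure of either scatter matrix. A reflection that preserves the distribution maps an eigenvector to another with the same eigenvalue. The difference of the two is a multiple of the direction that was reflected, and so that direction lies in the eigenspace unless the eigenvector was left fixed. The mixture has enough reflections for this observation to locate all the eigenspaces.

Section 2 fixes the notation and Section 3 states the observation as a lemma. Section 4 applies it to mixtures (Section 4.1) and to independent components (Section 4.2). Section 5 compares the argument with the original and notes a consequence for projection pursuit. The proofs are collected in Appendix A, where Sections A.1 and A.2 contain the entire proof of the main theorem. They use only the definitions and elementary linear algebra.

## 2. Scatter matrices

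### 2.1. Affine equivariance

Write $F_Y$ for the distribution of a random vector $Y\in\Re^p$, and $\mathcal P_p$ for the set of symmetric positive definite $p\times p$ matrices. A *scatter functional* assigns a matrix $V(F)\in\mathcal P_p$ to each distribution $F$ in its domain in such a way that

$$
V(F_{AY+b})=c\,A\,V(F_Y)A' \qquad\text{for some } c>0, \tag{1}
$$

whenever $A$ is non-singular and $b\in\Re^p$. The constant $c$ may depend on $A$, $b$ and $F_Y$. This is the weak form of equivariance that was adopted by Tyler *et al.* (2009), and our standing assumption is also theirs.

*Condition 1.* Two scatter functionals satisfying equation (1) are given, each uniquely defined at $F_Y$. Their values at $F_Y$ are denoted by $V_1$ and $V_2$.

### 2.2. Roots and eigenspaces

A *root* is a number $\rho$ for which

$$
V_2x=\rho V_1x \tag{2}
$$

has a solution $x\neq0$. The solutions form its *eigenspace*, whose dimension is the *multiplicity* of $\rho$. Let $E_1,\ldots,E_m$ be the eigenspaces of the distinct roots, with dimensions $p_1,\ldots,p_m$. Since $V_1^{-1}V_2$ is similar to the symmetric matrix $V_1^{-1/2}V_2V_1^{-1/2}$,

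$$
\Re^p=E_1\oplus\cdots\oplus E_m. \tag{3}
$$

List the roots with multiplicity as $\rho_1\geqslant\ldots\geqslant\rho_p$, and let the columns of $H=(h_1\ldots h_p)$ be a corresponding basis of eigenvectors. The invariant co-ordinates are $Z=H'Y$. We write $Z_{(l)}$ for the subvector of $Z$ given by the columns that lie in $E_l$.

## 3. Reflections

If $a'u=1$, then $R=I-2au'$ satisfies $R^2=I$. It is a reflection, though not necessarily an orthogonal one. The following lemma is the only place where the scatter functionals enter.

*Lemma 1.* Assume condition 1. Let $R=I-2au'$ with $a'u=1$, and suppose that $RY+b$ has the same distribution as $Y$ for some $b\in\Re^p$. Then, for every eigenspace $E$,

$$
(a'x)\,u\in E\qquad\text{for all } x\in E .
$$

The algebra behind the lemma is classical: a subspace that is stable under a reflection either lies in the mirror or contains the reversed direction; see Bourbaki (1968), chapter V, section 2. The principle that symmetries of a distribution constrain its scatter matrices is that of Tyler *et al.* (2009). For co-ordinatewise sign changes it also appears as lemma 2.4 of Dümbgen *et al.* (2015).

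## 4. Invariant co-ordinate selection under non-elliptical models

### 4.1. Mixtures of elliptical distributions

The simplest case is that of two normal groups, which is theorem 3 of Tyler *et al.* (2009).

*Theorem 1.* Assume condition 1, and let $Y$ have the distribution $(1-\alpha)N_p(\mu_1,\Gamma)+\alpha N_p(\mu_2,\lambda\Gamma)$, where $p\geqslant2$, $0<\alpha<1$, $\mu_1\ne\mu_2$, $\lambda>0$ and $\Gamma\in\mathcal P_p$. Then one of the following statements holds:

(a) $\rho_1>\rho_2=\ldots=\rho_p$ and $h_1\propto\Gamma^{-1}(\mu_1-\mu_2)$;

(b) $\rho_1=\ldots=\rho_{p-1}>\rho_p$ and $h_p\propto\Gamma^{-1}(\mu_1-\mu_2)$;

(c) $\rho_1=\ldots=\rho_p$.

For the general case, let $Y$ have density

$$
f(y)=\det(\Gamma)^{-1/2}\sum_{j=1}^k\alpha_j\,g_j\{(y-\mu_j)'\Gamma^{-1}(y-\mu_j)\}, \tag{4}
$$

where the $\alpha_j$ are positive with sum 1, the functions $g_j$ are non-negative and $\Gamma\in\mathcal P_p$. Let $q$ be the dimension of the affine span of the centres $\mu_1,\ldots,\mu_k$, and put

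$$
S=\operatorname{span}\{\Gamma^{-1}(\mu_j-\mu_k)\mid j=1,\ldots,k-1\},\qquad
N=\{u\in\Re^p\mid u'\mu_1=\ldots=u'\mu_k\}.
$$

Thus $S$ is Fisher's linear discriminant subspace and has dimension $q$. The space $N$ consists of the directions in which the centres coincide and has dimension $p-q$. As $N$ is the orthogonal complement of the span of the $\mu_j-\mu_k$,

$$
x\in S\quad\Longleftrightarrow\quad u'\Gamma x=0\ \text{ for all } u\in N. \tag{5}
$$

*Theorem 2.* Assume condition 1, and let $Y$ have density (4) with $0<q<p$. Then one eigenspace $E_t$ contains $N$, so that its root has multiplicity $p_t\geqslant p-q$, and all the other eigenspaces are contained in $S$. If $p_t=p-q$, as must be the case when no root has multiplicity exceeding $p-q$, then

$$
\operatorname{span}\{h_i\mid h_i\notin E_t\}=S. \tag{6}
$$

Theorem 2 contains theorem 4 of Tyler *et al.* (2009) in full, with equation (6) being their equation (22). No moments are assumed, and the functions $g_j$ may differ from group to group. The extra information in our statement, namely the two inclusions, can also be extracted from their proof. What is new is the argument.

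### 4.2. Independent components models

In a model with independent components, reversing the sign of a symmetric component is again a reflection that preserves the distribution. Lemma 1 therefore gives the following result, which covers theorem 5 and theorem 8, part (a), of Tyler *et al.* (2009).

*Theorem 3.* Assume condition 1, and let $Y=BX+\mu$ with $B$ non-singular. Suppose that $X_1,\ldots,X_p$ are independent and that all but at most one of them are symmetric about 0. Then there is a partition $J_1,\ldots,J_m$ of $\{1,\ldots,p\}$ such that each $Z_{(l)}$ is a non-singular affine transformation of $(X_i)_{i\in J_l}$. In particular, $Z_{(1)},\ldots,Z_{(m)}$ are independent. If the $p$ roots are distinct, then $Z$ agrees with $X$ up to the order, location and scale of its components.

## 5. Concluding remarks

### 5.1. Relationship to earlier proofs

The proof in Appendix A.2 of Tyler *et al.* (2009) has four stages.

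(a) The mixture is standardized by $\Gamma^{-1/2}$, and a triangular decomposition rotates the centres into the first $q$ co-ordinates.

(b) Invariance under all orthogonal transformations of the other $p-q$ co-ordinates shows that each scatter matrix has a zero off-diagonal block and a scalar lower block.

(c) The roots and eigenvectors are read from the partitioned form of $V_1^{-1}V_2$.

(d) The roots are transferred to $Y$ by a separate invariance theorem (their theorem 2). The eigenvectors are transferred by a similarity, and their span is identified with $S$ by undoing stage (a).

Here stages (a) and (d) disappear, because the reflections can be written down in the original co-ordinates. Stages (b) and (c) are replaced by the subtraction in lemma 1. We never show that either scatter matrix is scalar on a subspace, and we do not use the orthogonality of eigenvectors. The multiple root and the identification of $S$ come out together, as the two sides of one alternative.

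A co-ordinate-free treatment of ICS was advocated by Stone in the discussion of Tyler *et al.* (2009), and Mondon *et al.* (2025) have since formulated the method in an abstract Euclidean space. The present proof is in that spirit.

### 5.2. Relationship to projection pursuit

Step 2 of Section A.2 applies to any subspace $E$ such that $R'E\subseteq E$ for all the reflections $R$ of step 1. It need not be an eigenspace. For example, let $Y$ have density (4) with $0<q<p$. Let $\kappa(x)$, $x\neq0$, be a projection index that depends only on the distribution of $x'Y$ and is unchanged by shifts and non-zero rescalings of that variable. Since $RY+b$ is distributed as $Y$, the variable $(R'x)'Y$ is distributed as $x'Y-x'b$, and so $\kappa(R'x)=\kappa(x)$.

Hence the span of the maximizers of $\kappa$ either lies in $S$ or contains $N$. In particular, if $p-q\geqslant2$ and the maximizer is unique up to a scalar multiple, it belongs to Fisher's subspace. A related result for kurtosis and two normal groups was obtained by Peña and Prieto (2001).

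### 5.3. Summary

Under model (4), every ICS eigenspace lies in $S$ or contains $N$. As with the original proof, symmetry does not tell us when the eigenspace that contains $N$ is larger than $N$. That depends on the scatter functionals and on the parameters of the mixture, and Becquart *et al.* (2025) have studied the question for particular choices.

## Appendix A: Proofs

### A.1. Proof of lemma 1

Since $RY+b$ is distributed as $Y$, equation (1) gives $V_i=c_iRV_iR'$ with $c_i>0$, for $i=1,2$. As $R^2=I$, taking determinants gives $c_i=1$, and hence $V_iR'=RV_i$. If $V_2x=\rho V_1x$, multiplying by $R$ now gives $V_2R'x=\rho V_1R'x$. So, if $E$ contains $x$, it contains $R'x$ and therefore also

$$
x-R'x=2(a'x)\,u. \qquad\square
$$

### A.2. Proof of theorems 1 and 2

We prove theorem 2 first.

*Step 1: the reflections.* Take $u\in N$ with $u'\Gamma u=1$. The quantity $s=u'(y-\mu_j)$ is the same for all $j$. The map $T(y)=y-2s\Gamma u$ has the form $Ry+b$ with $R=I-2\Gamma uu'$ and, for every $j$,

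$$
\{T(y)-\mu_j\}'\Gamma^{-1}\{T(y)-\mu_j\}=(y-\mu_j)'\Gamma^{-1}(y-\mu_j)-4s^2+4s^2 .
$$

Thus $f\circ T=f$ and, as $|\det(R)|=1$, $T(Y)$ is distributed as $Y$. Apply lemma 1 with $a=\Gamma u$. After rescaling $u$ we have, for every eigenspace $E$,

$$
(u'\Gamma x)\,u\in E\qquad\text{for all } x\in E \text{ and } u\in N. \tag{7}
$$

*Step 2: either $E\subseteq S$ or $N\subseteq E$.* Suppose that $E$ contains some $x\notin S$. By expression (5), the equation $u'\Gamma x=0$ defines a hyperplane in $N$. By expression (7), $E$ contains every $u\in N$ outside this hyperplane. The complement of a hyperplane spans the whole space, so $N\subseteq E$.

*Step 3: counting.* The eigenspaces span $\Re^p$ and $q<p$, so some $E_t$ is not contained in $S$. It therefore contains $N$, and $p_t\geqslant p-q$. Since $N\neq\{0\}$ and the sum (3) is direct, no other eigenspace contains $N$, so all the others lie in $S$. Together they span a space of dimension $p-p_t$. If $p_t=p-q$, this dimension is $q$ and the space is $S$. This proves theorem 2. $\square$

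The mixture in theorem 1 has the form (4), with $q=1$, $g_1(r)=(2\pi)^{-p/2}\exp(-r/2)$ and $g_2(r)=\lambda^{-p/2}g_1(r/\lambda)$. If $p_t=p$, statement (c) holds. Otherwise $p_t=p-1$, and the one remaining eigenvector spans $S$. Its root is either the largest or the smallest, which gives statement (a) or statement (b). $\square$

### A.3. Proof of theorem 3

Let $a_i$ be the columns of $B$ and $u_i'$ the rows of $B^{-1}$. Then $a_i'u_i=1$, $u_i'Y=X_i+u_i'\mu$ and

$$
x=\sum_{i=1}^p(a_i'x)\,u_i\qquad\text{for all } x\in\Re^p. \tag{8}
$$

Reversing the sign of $X_i$ changes $Y$ to $(I-2a_iu_i')Y+2(u_i'\mu)a_i$. If $X_i$ is symmetric about 0, independence implies that this has the same distribution as $Y$.

For $x\in E_l$, lemma 1 thus places all but at most one of the terms of the sum (8) in $E_l$, and the remaining term lies there by subtraction. Hence $\{u_i\mid i\in J_l\}$ is a basis of $E_l$, where $J_l=\{i\mid u_i\in E_l\}$. By equation (3) the sets $J_l$ partition $\{1,\ldots,p\}$. The columns of $H$ that lie in $E_l$ form another basis of $E_l$, so $Z_{(l)}$ is a non-singular linear transformation of $(X_i+u_i'\mu)_{i\in J_l}$. The sets $J_l$ are disjoint, which gives the independence. If the $p$ roots are distinct, each $J_l$ has a single element, which gives the last assertion. $\square$

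## References

Art, D., Gnanadesikan, R. and Kettenring, J. R. (1982) Data-based metrics for cluster analysis. *Util. Math.* A, **21**, 75–99.

Becquart, C., Archimbaud, A., Ruiz-Gazen, A., Prilć, L. and Nordhausen, K. (2025) Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups. *Preprint arXiv:2409.17631*.

Bourbaki, N. (1968) *Groupes et Algèbres de Lie*, ch. IV–VI. Paris: Hermann.

Caussinus, H. and Ruiz-Gazen, A. (1993) Projection pursuit and generalized principal component analysis. In *New Directions in Statistical Data Analysis and Robustness* (eds S. Morgenthaler, E. Ronchetti and W. A. Stahel), pp. 35–46. Basel: Birkhäuser.

Caussinus, H. and Ruiz-Gazen, A. (1995) Metrics for finding typical structures by means of principal component analysis. In *Data Science and Its Applications* (eds Y. Escoufier and C. Hayashi), pp. 177–192. Tokyo: Academic Press.

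Dümbgen, L., Pauly, M. and Schweizer, T. (2015) M-functionals of multivariate scatter. *Statist. Surv.*, **9**, 32–105.

Mondon, C., Trinh, H. T., Ruiz-Gazen, A. and Thomas-Agnan, C. (2025) ICS for complex data with application to outlier detection for density data. *Preprint arXiv:2505.19403*.

Peña, D. and Prieto, F. J. (2001) Cluster identification using projections. *J. Am. Statist. Ass.*, **96**, 1433–1445.

Tyler, D. E., Critchley, F., Dümbgen, L. and Oja, H. (2009) Invariant co-ordinate selection (with discussion). *J. R. Statist. Soc.* B, **71**, 549–592.
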